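\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mM}{\bm{M}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}
\newcommand{\mT}{\bm{T}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Tr}{\mathrm{Tr}}
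\newcommand{\Lg}{L_{\mathrm{g}}}
\newcommand{\err}{\mathrm{err}_h}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Unpaired Joint Distribution Modeling for Unbiased\\ Signal-Dependent Noise via an Exact Marginal Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much of the joint distribution of clean and noisy images is determined by its two marginals? We study unbiased noise whose covariance is an unknown, well-conditioned, Lipschitz function of the clean image, and whose level $\sigma$ is at most a fixed fraction of the intensity scale $\ell$ on which this covariance varies. We construct a loss that is computed from the marginals and is exactly equal to a paired variational loss. For conditionally Gaussian noise and every image distribution of finite variance, minimizing it recovers the joint distribution within KL divergence $O(d_\ell)$. Here $\ell^2d_\ell$ is the least mean squared error of removing white Gaussian noise of level $\ell$ from the clean images, so $d_\ell$ counts their coarse-scale degrees of freedom. The constant depends only on the condition number, and not on $\sigma$ or the image size. For stationary Gaussian images and a condition number of at least two, the bound is minimax optimal among all unpaired methods, up to constants. For non-Gaussian noise with Hanson--Wright concentration, the covariance is recovered to the same order, and the KL bound acquires a non-Gaussianity term that cannot be removed. For Gaussian noise we also obtain a denoiser, determined by the marginals, whose risk exceeds the supervised Bayes risk by $O(\sigma^2d_\ell)$.
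\end{abstract}

\section{Introduction}

Denoising networks are usually trained on aligned clean and noisy images $(\x,\y)\sim q_{X,Y}$. In photography and microscopy one often has only two unrelated collections, drawn from the marginals $q_X$ and $q_Y$. Unpaired noise modeling fits a generator $p(\y|\x)$ to these collections and uses it to synthesize training pairs~\cite{c2n,deflow,ludvae}.

Mathematically, all that the data require of the generator is
\begin{equation}\label{eq:marginal}
\int p(\y|\x)\,q_X(\df\x)=q_Y(\y).
\end{equation}
This equation has many solutions, even if the noise is known to be centered and Gaussian. For images with $K$ pixels, a signal-dependent covariance consists of $K(K+1)/2$ unknown functions on $\R^K$, while \eqref{eq:marginal} supplies one.

Zou, Zhang, Shen and Bao~\cite{ludmsr} showed experimentally that a coarse-scale representation $h$ resolves much of this ambiguity. Their method, LUD-MSR, first trains $h$ to preserve clean images (\emph{information preservation}) and to ignore synthetic Gaussian noise (a surrogate for \emph{domain consistency}). It then trains a latent-variable model on the marginals. Their error bound contains an \emph{inference invariance} term, the discrepancy between the latent posteriors of a true pair, and their method has no way to evaluate this term without pairs. They also find a trade-off between the two requirements on $h$, and compare three classes of representations. This leaves two questions. Can a loss computed from the marginals control the error in the joint distribution? Is the trade-off a property of the method or of the problem?

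We answer both for unbiased noise of level $\sigma$ whose covariance is a well-conditioned Lipschitz function of the image, varying on an intensity scale $\ell$ that is sufficiently larger than $\sigma$ (Assumption~\ref{ass:noise}). For the usual camera noise model, $\ell$ can be taken to be the dynamic range. The answers are expressed through the \emph{effective dimension of the clean images at scale $\ell$},
\begin{equation}\label{eq:dim}
d_\ell=\frac{1}{\ell^2}\inf_h\E\|\x-h(\x+\ell\vxi)\|^2,\qquad \x\sim q_X,\quad \vxi\sim\gN(\mathbf 0,\mI).
\end{equation}
Only features that survive noise of level $\ell$ contribute fully to $d_\ell$. For instance, $d_\ell\le d+\ell^{-2}\E\|\x-\mP\x\|^2$ for every orthogonal projection $\mP$ of rank $d$. The contributions are the following.

\smallskip\noindent\textbf{(i)} We construct a loss that involves only $q_X$ and $q_Y$. For any unbiased noise of finite variance, it equals a paired negative log-likelihood plus a multiple of the inference invariance error (Theorem~\ref{thm:identity}).

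\smallskip\noindent\textbf{(ii)} Under Assumption~\ref{ass:noise}, and for every $q_X$ of finite variance, minimizing this loss recovers the covariance field with normalized squared error $O(d_\ell)$. It recovers the joint distribution with KL error $\eta+O(d_\ell)$, where $\eta$ is the non-Gaussianity of the noise (Theorem~\ref{thm:upper}). For Gaussian noise it gives a denoiser with excess risk $O(\sigma^2d_\ell)$ (Theorem~\ref{thm:denoise}).

\smallskip\noindent\textbf{(iii)} Both terms are necessary (Theorem~\ref{thm:lower}). For a stationary Gaussian image distribution and Gaussian noise with condition number bound $\kappa\ge2$, the minimax KL error over all unpaired methods lies between $(d_\ell-4)/90$ and $144\kappa^2d_\ell$. In this setting the trade-off of~\cite{ludmsr}, measured at scale $\ell$, is a property of the problem.

\smallskip
These results are statistical. We do not analyze the cost of the optimization and report no experiments.

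\section{Related Works}

\noindent\textbf{Unpaired joint distribution modeling.}
LUD-VAE~\cite{ludvae} and LUD-MSR~\cite{ludmsr} link the two domains through a representation on which they approximately agree. We keep the two-stage design of~\cite{ludmsr} and replace its second stage. The closest quantitative result that we know is the analysis of LUD-DIF by Bao, Dang, Duan, Jiao and Sun~\cite[Theorem~4.5 and Appendix~A.7]{luddif}. It bounds the total variation error of a surrogate coupling in terms of a Lipschitz constant of the true posterior and the divergence of the noise from a single white Gaussian law. For correlated or signal-dependent noise, this divergence is typically of order $K$. In our bound, correlation and signal dependence together cost $O(d_\ell)$, and no regularity of the posterior is needed. We know of no earlier matching lower bound for this problem. That symmetries obstruct unpaired learning is well known~\cite{moriakov}, and our lower bound is a quantitative use of this idea.

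\smallskip\noindent\textbf{Noise modeling.}
C2N~\cite{c2n}, DeFlow~\cite{deflow} and diffusion distribution matching~\cite{meanti} fit a degradation to the marginals. Cao et al.~\cite{cao} study local identifiability for low-dimensional parametric corruptions. Noise2Score~\cite{n2s} and UNSURE~\cite{unsure} are denoisers related to Tweedie's formula~\cite{efron}, which we use with an estimated covariance field.

\smallskip\noindent\textbf{Martingale couplings.}
Unbiased noise defines a martingale coupling of $q_X$ and $q_Y$. Terms linear in $\y-\x$ have mean zero under every such coupling. This fact underlies duality in martingale transport~\cite{bhp}, as well as Noise2Noise~\cite{n2n}, and Theorem~\ref{thm:identity} relies on it too. The martingale coupling of least relative entropy is the martingale Schr\"odinger bridge~\cite{nutz,backhoff}. Proposition~\ref{prop:bridge} bounds its distance from the true joint distribution.

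\smallskip\noindent\textbf{Effective dimension.}
The limit of $d_\ell$ as $\ell\to0$ is the MMSE dimension of Wu and Verd\'u~\cite{wu}. Here $\ell$ is fixed and large. The Markov chain that alternates corruption and denoising, which defines our latent prior, is due to Bengio et al.~\cite{bengio}.

\section{Methodology}

We first specify the noise model. We then construct the marginal loss for a given latent prior, and finally derive the latent prior from a representation $h$.

Images are vectors in $\R^K$, the residual is $\n=\y-\x$, and $\E\|\x\|^2<\infty$ throughout. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\w\|_{\mM}^2=\w^\top\mM\w$. The vector $\vxi$ is standard Gaussian and independent of everything else.

\subsection{The Noise Model}

Fix $\sigma,\ell>0$ and $\kappa\ge1$. Let $\gC$ be the set of maps $\mS$ from $\R^K$ to the symmetric $K\times K$ matrices such that, for all $\x,\x'$,
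\begin{equation}\label{eq:class}
\kappa^{-1}\sigma^2\mI\preceq\mS(\x)\preceq\sigma^2\mI,\qquad
\|\mS(\x)-\mS(\x')\|_F\le\sigma^2\,\frac{\|\x-\x'\|}{\ell}.
\end{equation}

\begin{assumption}\label{ass:noise}
There are $\mS^*\in\gC$ and $b\ge4$ such that the following hold for $q_X$-almost every $\x$.

\noindent (i) $\E[\n|\x]=\mathbf 0$ and $\E[\n\n^\top|\x]=\mS^*(\x)$.

\noindent (ii) For every $\vu\in\R^K$ and every symmetric $\mQ$ with $\sigma^2\|\mQ\|\le1/b$,
\begin{equation}\label{eq:mgf}
\log\E\big[\exp(\vu^\top\n+\n^\top\mQ\n)\,\big|\,\x\big]\le\Tr(\mQ\mS^*(\x))+b\big(\sigma^2\|\vu\|^2+\sigma^4\|\mQ\|_F^2\big).
\end{equation}

\noindent (iii) $36\,b\,\kappa\,\sigma^2\le\ell^2$.
\end{assumption}

Condition (ii) is a standard concentration property. The proof of the next statement is recalled in Appendix~\ref{app:mgf}.

\begin{proposition}\label{prop:mgf}
Suppose that Assumption~\ref{ass:noise}(i) holds. If $\n$ is Gaussian given $\x$, then (ii) holds with $b=4$, and the last term of \eqref{eq:mgf} can be replaced by $\sigma^2\|\vu\|^2+2\sigma^4\|\mQ\|_F^2$. If $\n=\mB(\x)\bm\zeta$, where $\|\mB(\x)\|\le\sigma$ and, given $\x$, the coordinates of $\bm\zeta$ are independent and centered with sub-Gaussian norm at most $m$, then (ii) holds with $b$ depending only on $m$.
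\end{proposition}

\begin{remark}
A common camera model takes independent Gaussian sensor noise of variance $v(x_i)=c_0+c_1x_i$ at intensity $x_i\in[0,1]$~\cite{foi} and filters it by an invertible $\mA$ with $\|\mA\|=1$. Then $\mS^*(\x)=\mA\,\mathrm{diag}(v(x_i))\mA^\top$. If $c_0>0$, $c_1\geq0$ and $v$ is extended by constants outside $[0,1]$, then \eqref{eq:class} holds with $\sigma^2=c_0+c_1$, $\kappa=\|\mA^{-1}\|^2\sigma^2/c_0$ and $\ell=1$, whatever the image size. The class $\gC$ is much larger than this example, as it imposes no locality, stationarity or parametric form.
\end{remark}

The non-Gaussianity of the noise and the error of a candidate field $\mS$ are measured by
\begin{equation*}
\eta=\E_{q_X}\KL\big(q_{Y|X}(\cdot|\x)\,\|\,\gN(\x,\mS^*(\x))\big)\in[0,\infty],\qquad
\Delta(\mS)=\sigma^{-4}\,\E_{q_X}\|\mS(\x)-\mS^*(\x)\|_F^2 .
\end{equation*}
Thus $\eta=0$ for conditionally Gaussian noise, however it is correlated and however it depends on the signal.

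\subsection{The Design of the Marginal Loss}

Let $\rho$ be a compactly supported probability measure on $\R^K$. It is the prior of a latent image $\z$. For a candidate $\mS\in\gC$, set
\begin{equation}\label{eq:M}
\beta=\frac{2\sigma^2}{\kappa\ell^2},\qquad \mM(\z)=\frac{4}{\ell^2}\mI-\beta\,\mS(\z)^{-1},\qquad\text{so that}\quad \frac{2}{\ell^2}\mI\preceq\mM(\z)\preceq\frac{4}{\ell^2}\mI .
\end{equation}
The inference models of the clean and noisy domains are
\begin{equation}\label{eq:inference}
\begin{aligned}
q(\df\z|\x)&=\frac{1}{Z_X(\x)}\exp\big(-\tfrac12\|\x-\z\|^2_{\mM(\z)}\big)\,\rho(\df\z),\\
\tilde q(\df\z|\y)&=\frac{1}{Z_Y(\y)}\exp\big(-\tfrac12\|\y-\z\|^2_{\mM(\z)}\big)\det(2\pi\mS(\z))^{\beta/2}\,\rho(\df\z),
\end{aligned}
\end{equation}
where $Z_X$ and $Z_Y$ are the normalizing constants. The generator and the two joint models are
\begin{equation}\label{eq:generator}
p(\y|\x)=\E_{q(\z|\x)}\,\gN(\y|\x,\mS(\z)),\qquad p_{X\to Y}=q_X(\x)p(\y|\x),\qquad p_{Y\to X}=q_Y(\y)p(\x|\y),
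\end{equation}
where $p(\x|\y)$ is the posterior under $p_{X\to Y}$. The latent variable selects only the noise covariance. The clean image reaches $\y$ directly, so $\z$ does not need to carry fine detail.

\smallskip\noindent\textbf{The loss function.} We train $\mS$ with a difference of two marginal expectations,
\begin{equation}\label{eq:loss}
\Lg(\mS)=\frac1\beta\,\E_{q_Y}\Big[\log Z_Y(\y)+\frac{2\|\y\|^2}{\ell^2}\Big]-\frac1\beta\,\E_{q_X}\Big[\log Z_X(\x)+\frac{2\|\x\|^2}{\ell^2}\Big].
\end{equation}
Let $\gM$ be the set of couplings of $q_X$ and $q_Y$ under which $\E[\y|\x]=\x$.

\begin{theorem}\label{thm:identity}
Let $q_X$ and $q_Y$ have finite second moments. For every $\mS\in\gC$ and every $\mu\in\gM$,
\begin{equation}\label{eq:identity}
\Lg(\mS)=-\E_{\mu}\E_{q(\z|\x)}\log\gN(\y|\x,\mS(\z))+\frac1\beta\,\E_{\mu}\KL\big(q(\z|\x)\,\|\,\tilde q(\z|\y)\big).
\end{equation}
In particular, $-\E_\mu\log p(\y|\x)\le\Lg(\mS)$.
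\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
For a pair $(\x,\y)$ with $\n=\y-\x$, define
\begin{equation}\label{eq:W}
W=\n^\top\mM(\z)(\z-\x)-\beta\log\gN(\n|\mathbf 0,\mS(\z)).
\end{equation}
Since $\rho$ has compact support, $W$, $\log Z_X$ and $\log Z_Y$ grow at most quadratically in $(\x,\y)$, so all expectations below are finite. Expanding the square and using \eqref{eq:M},
\begin{equation*}
-\tfrac12\|\y-\z\|^2_{\mM(\z)}+\tfrac\beta2\log\det(2\pi\mS(\z))=-\tfrac12\|\x-\z\|^2_{\mM(\z)}-\frac{2\|\n\|^2}{\ell^2}+W .
\end{equation*}
Exponentiating and integrating against $\rho$ gives
\begin{equation}\label{eq:tilt}
\log\E_{q(\z|\x)}\e^{W}=\log Z_Y(\y)-\log Z_X(\x)+\frac{2\|\n\|^2}{\ell^2},\qquad
\tilde q(\df\z|\y)=\frac{\e^{W}q(\df\z|\x)}{\E_{q(\z|\x)}\e^{W}} .
\end{equation}
Under $\mu$ we have $\E\|\n\|^2=\E\|\y\|^2-\E\|\x\|^2$. The first equation therefore yields
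\begin{equation}\label{eq:free}
\beta\Lg(\mS)=\E_\mu\log\E_{q(\z|\x)}\e^{W}.
\end{equation}
By the second equation, $\log\E_{q(\z|\x)}\e^W=\E_{q(\z|\x)}W+\KL(q(\z|\x)\|\tilde q(\z|\y))$. Averaged over $q(\z|\x)$, the first term of \eqref{eq:W} is the inner product of $\n$ with a function of $\x$, so it has mean zero under $\mu$. This proves \eqref{eq:identity}. The last claim follows from Jensen's inequality.
\end{proof}

The right side of \eqref{eq:identity} consists of a reconstruction term and an inference invariance term. Terms of these two kinds make up the loss that~\cite{ludmsr} uses when pairs are available. For the models \eqref{eq:inference}, their sum can be evaluated without pairs. It remains to choose $\rho$ so that the second term is small although its weight $1/\beta$ is large.

\subsection{The Construction of the Latent Prior}

Let $h:\R^K\to\R^K$ be any bounded Borel map, for example a multi-scale representation with clipped output. Define
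\begin{equation}\label{eq:Lh}
\err(\x)=\ell^{-2}\,\E_{\vxi}\|\x-h(\x+\ell\vxi)\|^2,\qquad L_h=\E_{q_X}\err(\x).
\end{equation}
This loss needs only clean images. Bounded functions are dense in $L^2$, so $\inf_hL_h=d_\ell$. Moreover,
\begin{equation*}
\ell^2L_h\le2\,\E\|\x-h(\x)\|^2+2\,\E\|h(\x)-h(\x+\ell\vxi)\|^2 .
\end{equation*}
The two terms are squared-error versions of the information preservation loss and the clean-domain consistency surrogate of~\cite{ludmsr}.

We take as latent prior the stationary law of the Markov chain
\begin{equation}\label{eq:chain}
\z_{k+1}=h(\z_k+\ell\vxi_k),\qquad \vxi_k\ \text{independent standard Gaussian vectors}.
\end{equation}

\begin{proposition}\label{prop:prior}
The chain \eqref{eq:chain} has a unique stationary law $\rho_h$, which is compactly supported. If $\rho=\rho_h$, then for all $\mS\in\gC$, $\x\in\R^K$ and $t\in[0,\frac12]$,
\begin{equation}\label{eq:local}
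\log\E_{q(\z|\x)}\exp\Big(t\,\frac{\|\x-\z\|^2}{\ell^2}\Big)\le4t\,\err(\x),\qquad
\E_{q(\z|\x)}\frac{\|\x-\z\|^2}{\ell^2}\le4\,\err(\x).
\end{equation}
\end{proposition}

See Appendix~\ref{app:prior} for the proof. From now on $\rho=\rho_h$. Algorithm~\ref{alg:main} collects the two stages.

\begin{algorithm}
\caption{Unpaired training with the marginal loss}\label{alg:main}
\begin{algorithmic}[1]
\Require Marginals $q_X$ and $q_Y$, constants $\sigma,\kappa,\ell$, tolerance $\varepsilon>0$
\State Choose a bounded $h$ with $L_h\le d_\ell+\varepsilon$ \Comment{\textbf{Stage I}}
\State Freeze $h$ and let $\rho$ be the stationary law of \eqref{eq:chain}
\State Choose $\hat\mS\in\gC$ with $\Lg(\hat\mS)\le\inf_{\gC}\Lg+\varepsilon$ \Comment{\textbf{Stage II}}
\State \Return the models \eqref{eq:generator} built from $\hat\mS$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis of the Approximation Error}

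\subsection{Upper Bounds}

The main theorem shows that the marginal loss is comparable to the supervised error $\Delta$, up to a multiple of the Stage I loss. Put $H_0=\frac12\E_{q_X}\log\det(2\pi\e\,\mS^*(\x))$, which does not depend on the candidate field.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:noise} hold, and let $h$ be any bounded Borel map. Every $\mS\in\gC$ satisfies
\begin{equation}\label{eq:sandwich}
\tfrac18\Delta(\mS)-L_h\le\Lg(\mS)-H_0\le\tfrac{\kappa^2}{2}\Delta(\mS)+36\,b\kappa^2L_h .
\end{equation}
If $\hat\mS\in\gC$ and $\Lg(\hat\mS)\le\Lg(\mS^*)+\varepsilon$, as is the case in Stage II, then
\begin{equation}\label{eq:cov}
\Delta(\hat\mS)\le290\,b\kappa^2L_h+8\varepsilon,
\end{equation}
and the models built from $\hat\mS$ satisfy
\begin{equation}\label{eq:kl}
\KL(q_{X,Y}\|p_{Y\to X})\le\KL(q_{X,Y}\|p_{X\to Y})\le\eta+36\,b\kappa^2L_h+\varepsilon .
\end{equation}
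\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The proof has four steps: (i) compare Gaussian divergences with Frobenius distances; (ii) obtain the lower bound in \eqref{eq:sandwich} from Theorem~\ref{thm:identity}; (iii) obtain the upper bound by integrating out the noise in \eqref{eq:free}; (iv) deduce \eqref{eq:cov} and \eqref{eq:kl}.

\smallskip\noindent\textbf{(i)} For given $\x$ and $\z$, write
\begin{equation*}
r=\frac{\|\x-\z\|}{\ell},\qquad s=\frac{\|\mS^*(\x)-\mS(\z)\|_F}{\sigma^2},\qquad \Delta_\x=\frac{\|\mS^*(\x)-\mS(\x)\|_F^2}{\sigma^4},
\end{equation*}
and $D(\x,\z)=\KL(\gN(\mathbf 0,\mS^*(\x))\|\gN(\mathbf 0,\mS(\z)))$. Since $\mS\in\gC$,
\begin{equation}\label{eq:triangle}
s^2\le2\Delta_\x+2r^2,\qquad\Delta_\x\le2s^2+2r^2 .
\end{equation}
The quantity $2D(\x,\z)$ is the Bregman divergence of $-\log\det$ between $\mS^*(\x)$ and $\mS(\z)$. The second derivative of $-\log\det$ at $\mA$ in a symmetric direction $\mB$ is $\Tr(\mA^{-1}\mB\mA^{-1}\mB)$. For $\kappa^{-1}\sigma^2\mI\preceq\mA\preceq\sigma^2\mI$, it lies between $\sigma^{-4}\|\mB\|_F^2$ and $\kappa^2\sigma^{-4}\|\mB\|_F^2$. Hence
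\begin{equation}\label{eq:D}
\tfrac14s^2\le D(\x,\z)\le\tfrac{\kappa^2}{4}s^2 .
\end{equation}
Below, $\E_\n$ denotes expectation over $\n$ given $\x$, with $\z$ held fixed. By Assumption~\ref{ass:noise}(i),
\begin{equation}\label{eq:cross}
-\E_\n\log\gN(\n|\mathbf 0,\mS(\z))=\tfrac12\log\det(2\pi\e\,\mS^*(\x))+D(\x,\z).
\end{equation}

\smallskip\noindent\textbf{(ii)} Apply \eqref{eq:identity} with $\mu=q_{X,Y}$ and drop its nonnegative last term. By \eqref{eq:triangle}--\eqref{eq:cross} and \eqref{eq:local},
\begin{equation*}
\Lg(\mS)-H_0\ge\E_{q_X}\E_{q(\z|\x)}D(\x,\z)\ge\E_{q_X}\E_{q(\z|\x)}\big[\tfrac18\Delta_\x-\tfrac14r^2\big]\ge\tfrac18\Delta(\mS)-L_h .
\end{equation*}

\smallskip\noindent\textbf{(iii)} The fluctuations of $W$ grow with $K$, but most of them are common to all $\z$. We remove this common part by setting
\begin{equation*}
V=W+\beta\log\gN(\n|\mathbf 0,\mS(\x))+\beta D(\x,\x).
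\end{equation*}
The difference $W-V$ does not depend on $\z$, and its mean is $\beta H_0$ by \eqref{eq:cross}. So \eqref{eq:free} and Jensen's inequality give
\begin{equation}\label{eq:anneal}
\beta\,(\Lg(\mS)-H_0)=\E_{q_X}\E_\n\log\E_{q(\z|\x)}\e^{V}\le\E_{q_X}\log\E_{q(\z|\x)}\E_\n\e^{V}.
\end{equation}
Now $V$ is a quadratic polynomial in $\n$, and $\E_\n V=\beta D(\x,\z)$ by \eqref{eq:cross}. Explicitly,
\begin{equation}\label{eq:V}
V=\vu^\top\n+\n^\top\mQ\n-\Tr(\mQ\mS^*(\x))+\beta D(\x,\z),
\end{equation}
where $\vu=\mM(\z)(\z-\x)$ and
\begin{equation*}
\mQ=\tfrac\beta2\big(\mS(\z)^{-1}-\mS(\x)^{-1}\big)=\tfrac\beta2\,\mS(\z)^{-1}\big(\mS(\x)-\mS(\z)\big)\mS(\x)^{-1}.
\end{equation*}
From \eqref{eq:class}, \eqref{eq:M} and Assumption~\ref{ass:noise}(iii),
\begin{equation}\label{eq:uQ}
\sigma^2\|\vu\|^2\le8\kappa\beta r^2,\qquad\sigma^2\|\mQ\|\le\frac{\kappa\beta}{2},\qquad\sigma^2\|\mQ\|_F\le\frac{\kappa^2\beta r}{2},\qquad\beta\le\frac{1}{18b\kappa^2}.
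\end{equation}
In particular $\sigma^2\|\mQ\|\le1/b$, so \eqref{eq:mgf} applies. Together with \eqref{eq:triangle} and \eqref{eq:D}, it gives
\begin{equation*}
\log\E_\n\e^V\le\tfrac{\kappa^2\beta}{2}(\Delta_\x+r^2)+8b\kappa\beta r^2+\tfrac b4\kappa^4\beta^2r^2\le\tfrac{\kappa^2\beta}{2}\Delta_\x+9b\kappa^2\beta\,r^2 .
\end{equation*}
The coefficient $t=9b\kappa^2\beta$ is at most $\frac12$. By \eqref{eq:local},
\begin{equation*}
\log\E_{q(\z|\x)}\E_\n\e^V\le\tfrac{\kappa^2\beta}{2}\Delta_\x+36\,b\kappa^2\beta\,\err(\x).
\end{equation*}
Inserting this into \eqref{eq:anneal} and dividing by $\beta$ proves the upper bound.

\smallskip\noindent\textbf{(iv)} Since $\Delta(\mS^*)=0$, we have $\Lg(\hat\mS)-H_0\le36b\kappa^2L_h+\varepsilon$. The lower bound in \eqref{eq:sandwich} then gives \eqref{eq:cov}, because $8\le2b\kappa^2$. For the models built from any $\mS\in\gC$, Theorem~\ref{thm:identity} gives
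\begin{equation}\label{eq:klgeneral}
\KL(q_{X,Y}\|p_{X\to Y})=\eta+\E_{q_{X,Y}}\log\frac{\gN(\y|\x,\mS^*(\x))}{p(\y|\x)}\le\eta+\Lg(\mS)-H_0 .
\end{equation}
Taking $\mS=\hat\mS$ proves the second inequality in \eqref{eq:kl}. The first is the chain rule for the KL divergence.
\end{proof}

The bound also applies to any other method, adversarial or not, that solves \eqref{eq:marginal} exactly within the noise model.

\begin{corollary}\label{cor:ident}
Suppose that two joint distributions have the same marginals and satisfy Assumption~\ref{ass:noise} with the same constants. Their covariance fields $\mS_1$ and $\mS_2$ satisfy $\E_{q_X}\|\mS_1(\x)-\mS_2(\x)\|_F^2\le290\,b\kappa^2\sigma^4d_\ell$.
\end{corollary}

\begin{proof}
Fix $h$. Both distributions define the same function $\Lg$, and by symmetry we may assume $\Lg(\mS_2)\le\Lg(\mS_1)$. Apply \eqref{eq:cov} with $\mS^*=\mS_1$, $\hat\mS=\mS_2$ and $\varepsilon=0$. Then take the infimum over $h$.
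\end{proof}

Algorithm~\ref{alg:main} uses the constants $\sigma$, $\kappa$ and $\ell$. Because Theorem~\ref{thm:identity} holds for every coupling in $\gM$, the same guarantee passes to the martingale Schr\"odinger bridge, which solves a convex problem with no parameters.

\begin{proposition}\label{prop:bridge}
Let Assumption~\ref{ass:noise} hold and let $\eta<\infty$. Then $\KL(\mu\|q_X\otimes q_Y)$ has a unique minimizer $\mu^*$ over $\gM$, and $\KL(q_{X,Y}\|\mu^*)\le\eta+36\,b\kappa^2d_\ell$.
\end{proposition}

We prove this in Appendix~\ref{app:bridge}.

\subsection{Lower Bounds}

An \emph{unpaired method} is any rule that assigns a distribution $p[q_X,q_Y]$ on $\R^K\times\R^K$ to the two exact marginals. For a fixed $q_X$, the minimax error under Gaussian noise is
\begin{equation}\label{eq:minimax}
e^*(q_X)=\inf_{p[\cdot,\cdot]}\ \sup_{\mS^*\in\gC}\ \KL\big(q_{X,Y}\,\|\,p[q_X,q_Y]\big),\qquad q_{Y|X}(\cdot|\x)=\gN(\x,\mS^*(\x)).
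\end{equation}

Consider an orthogonal decomposition $\R^K=E_0\oplus E_1\oplus\dots\oplus E_J$ with $J\geq1$, where $\dim E_0=k_0$ and $E_1,\dots,E_J$ are planes. Write $\x_j$ for the component of $\x$ in $E_j$. We say that $q_X$ has \emph{random phases} if it is invariant under all rotations of each plane separately. The joint law of $\x_0$ and the amplitudes $\|\x_j\|$ is arbitrary. With the planes spanned by the sine and cosine of one frequency, this covers random phase textures~\cite{galerne} and all stationary Gaussian images on a periodic grid.

\begin{theorem}\label{thm:lower}
Let $q_X$ have random phases.

\noindent (i) If $\kappa\ge2$, then
\begin{equation}\label{eq:lower}
e^*(q_X)\ge\frac1{45}\sum_{j=1}^J\E\min\Big\{\frac{\|\x_j\|^2}{\ell^2},1\Big\}\ge\frac1{90}\Big(\frac{d_\ell}{2\log K+1}-k_0-1\Big).
\end{equation}
If in addition $q_X$ is Gaussian, then $e^*(q_X)\ge(d_\ell-k_0)/90$.

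\noindent (ii) Suppose that $\x_1,\dots,\x_J$ are almost surely nonzero. There are absolute constants $c>0$ and $b_0\ge4$ such that, for every $\eta_0\in[0,cJ]$ and every unpaired method, some noise with $\eta=\eta_0$ forces a KL error of at least $\eta_0$. This noise satisfies Assumption~\ref{ass:noise}(i) and (ii) with $\mS^*\equiv\sigma^2\mI$ and $b=b_0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts use $2^J$ noise models that are mirror images of one another and share their marginals.

Let $(\nu_\varrho)_{\varrho\ge0}$ be a measurable family of laws on $\R^2$, with $\nu_0$ a centered isotropic Gaussian. Orient each plane. Let $\ve_j=\x_j/\|\x_j\|$, or any fixed unit vector of $E_j$ if $\x_j=\mathbf 0$, and let $\ve_j^\perp$ be its rotation by a right angle. For $\omega\in\{\pm1\}^J$, define a joint law $q^\omega$ as follows. Draw $\x\sim q_X$. Given $\x$, draw independently
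\begin{equation*}
\n_0\sim\gN(\mathbf 0,\sigma^2\mI),\qquad\n_j=\zeta_{j,1}\ve_j+\omega_j\zeta_{j,2}\ve_j^\perp,\quad(\zeta_{j,1},\zeta_{j,2})\sim\nu_{\|\x_j\|}\quad(1\le j\le J).
\end{equation*}
The law $q^\omega$ is invariant when the same rotation of $E_j$ is applied to $\x$ and $\y$. Its marginal $q_Y^\omega$ is therefore invariant under rotations of $E_j$. The uniform measure on a circle is invariant under reflections, so $q_Y^\omega$ is also invariant under reflections of $E_j$, and the same holds for $q_X$. On the other hand, applying a reflection of $E_j$ to both $\x$ and $\y$ turns $q^\omega$ into the law with $\omega_j$ reversed. Hence $q_Y^\omega$ does not depend on $\omega$.

An unpaired method thus returns the same $p$ for every $\omega$. Let $\bar q$ be the average of the laws $q^\omega$, and let $\bar\nu_\varrho$ be the average of $\nu_\varrho$ and its image under $(\zeta_1,\zeta_2)\mapsto(\zeta_1,-\zeta_2)$. The average of $\KL(q^\omega\|p)$ equals the average of $\KL(q^\omega\|\bar q)$ plus $\KL(\bar q\|p)$. Given $\x$, both $q^\omega$ and $\bar q$ are products over $j$. It follows that
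\begin{equation}\label{eq:mirror}
\max_\omega\KL(q^\omega\|p)\ge2^{-J}\sum_\omega\KL(q^\omega\|\bar q)=\sum_{j=1}^J\E\,\KL\big(\nu_{\|\x_j\|}\,\big\|\,\bar\nu_{\|\x_j\|}\big).
\end{equation}

\smallskip\noindent\textbf{(i)} Put $a=\min\{\varrho/\ell,1\}$, and let $\nu_\varrho$ be the centered Gaussian with covariance $\frac{\sigma^2}{4}\left(\begin{smallmatrix}3&a\\a&3\end{smallmatrix}\right)$. Identify $E_j$ with $\mathbb C$. Under $q^\omega$ the noise covariance is block diagonal, and its $j$-th block is $\frac{\sigma^2}{4}(3\mI+\omega_j\mT(\x_j))$, where
\begin{equation*}
\mT(\varrho\,\e^{i\theta})=a\begin{pmatrix}-\sin2\theta&\cos2\theta\\\cos2\theta&\sin2\theta\end{pmatrix}.
\end{equation*}
Its eigenvalues lie in $[\sigma^2/2,\sigma^2]$. For $\w=\varrho\e^{i\theta}$ and $\w'=\varrho'\e^{i\theta'}$,
\begin{equation*}
\|\mT(\w)-\mT(\w')\|_F^2=2(a-a')^2+8aa'\sin^2(\theta-\theta')\le8\,|a\e^{i\theta}-a'\e^{i\theta'}|^2\le\frac{8\|\w-\w'\|^2}{\ell^2}.
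\end{equation*}
The first inequality uses $|\sin\phi|\le2|\sin(\phi/2)|$. The second holds because $a\e^{i\theta}$ is the projection of $\w/\ell$ onto the unit disc. Summing over the blocks shows that all $2^J$ covariance fields belong to $\gC$.

The event $\{\zeta_1\zeta_2>0\}$ has probability $\frac12+\frac1\pi\arcsin\frac a3$ under $\nu_\varrho$ and $\frac12$ under $\bar\nu_\varrho$. Pinsker's inequality gives $\KL(\nu_\varrho\|\bar\nu_\varrho)\ge2a^2/(9\pi^2)\ge a^2/45$. With \eqref{eq:mirror}, this proves the first inequality in \eqref{eq:lower}.

Let $S$ denote the sum in \eqref{eq:lower}. By~\cite[Theorem~1]{dj}, soft thresholding $h$ at level $\ell\sqrt{2\log K}$ in any orthonormal basis satisfies
\begin{equation*}
\E_{\vxi}\|\x-h(\x+\ell\vxi)\|^2\le(2\log K+1)\Big(\ell^2+\sum_{i=1}^K\min\{x_i^2,\ell^2\}\Big),
\end{equation*}
where $x_i$ are the coordinates of $\x$. A basis adapted to the decomposition gives $d_\ell\le(2\log K+1)(1+k_0+2S)$, which is the second inequality.

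If $q_X$ is Gaussian, then $\x_j\sim\gN(\mathbf 0,\tau_j\mI)$ for some $\tau_j\ge0$. Linear shrinkage on each plane and the identity on $E_0$ give $d_\ell\le k_0+2\sum_j\tau_j/(\tau_j+\ell^2)$. For $\tau_j>0$, the variable $\|\x_j\|^2/\ell^2$ is exponential with mean $m=2\tau_j/\ell^2$, so
\begin{equation*}
\E\min\{\|\x_j\|^2/\ell^2,1\}=m(1-\e^{-1/m})\ge\frac{m}{1+m}\ge\frac{\tau_j}{\tau_j+\ell^2}.
\end{equation*}
Hence $d_\ell\le k_0+2S$, as required.

\smallskip\noindent\textbf{(ii)} Let $\varphi$ be the standard normal density. Fix a continuous odd function $g\not\equiv0$ with $|g|\le1$ and $\int ug(u)\varphi(u)\,\df u=0$. For $t\in[0,1]$ and all $\varrho>0$, let $\nu_\varrho=\nu$ be the law of $\sigma(u_1,u_2)$, where $(u_1,u_2)$ has density $\varphi(u_1)\varphi(u_2)(1+tg(u_2))$. Then $\nu$ is centered with covariance $\sigma^2\mI$, and $\bar\nu=\gN(\mathbf 0,\sigma^2\mI)$. The variables $u_1$ and $u_2$ are independent with densities at most $2\varphi$, so Proposition~\ref{prop:mgf} provides an absolute $b_0$. Every $q^\omega$ has $\eta=J\,\KL(\nu\|\bar\nu)$, which is exactly the right side of \eqref{eq:mirror}. As $t$ runs over $[0,1]$, the divergence $\KL(\nu\|\bar\nu)$ moves continuously from $0$ to an absolute constant $c>0$.
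\end{proof}

\begin{corollary}\label{cor:minimax}
Let $q_X$ be a stationary Gaussian distribution of single-channel images on a periodic two-dimensional grid. If $\kappa\ge2$ and $144\kappa\sigma^2\le\ell^2$, then
\begin{equation*}
\tfrac1{90}(d_\ell-4)\le e^*(q_X)\le144\,\kappa^2d_\ell .
\end{equation*}
\end{corollary}

\begin{proof}
At most four frequencies equal their own negatives, so $q_X$ has random phases with $k_0\le4$. Apply Theorem~\ref{thm:lower}(i). For the upper bound, apply Theorem~\ref{thm:upper} to Algorithm~\ref{alg:main} with $b=4$ and $\eta=0$, and let $\varepsilon\to0$.
\end{proof}

The noise models used for this lower bound commute with translations of the image, so assuming stationary noise does not help. They are not local, and a narrower class such as pixelwise independent noise may admit a smaller error.

\smallskip\noindent\textbf{The trade-off.}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the covariance eigenvalues of $q_X$ in Corollary~\ref{cor:minimax}. Then $d_\ell=\sum_k\lambda_k/(\lambda_k+\ell^2)$, which is within a factor of two of
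\begin{equation*}
\min_{0\le d\le K}\Big\{d+\frac1{\ell^2}\sum_{k>d}\lambda_k\Big\}.
\end{equation*}
The two terms are the Gaussian consistency error and the information loss of the best projection of rank $d$. No method avoids their optimal sum, up to constants. However, the discarded detail is compared with $\ell$, and the noise level does not appear. This is the benefit of passing $\x$ directly to $\y$ in \eqref{eq:generator}. A generator that sees $\x$ only through a projection $\mP$ of rank $d$ has KL error at least the conditional mutual information $I(\x;\y|\mP\x)$. For white noise of level $\sigma$, eigenvalue interlacing shows that this is at least $\frac12\sum_{k>d}\log(1+\lambda_k/\sigma^2)$, which diverges as $\sigma\to0$ unless $\lambda_{d+1}=0$.

For example, take $\ell=1$ and a power law $\lambda_k\asymp Kk^{-\alpha}$ with $\alpha>1$, so that each pixel has variance of order one. Then $e^*(q_X)\asymp K^{1/\alpha}$ for fixed $\kappa$ and large $K$. The error per pixel tends to zero uniformly over all admissible $\sigma$, although the marginals do not identify the noise.

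\section{Results for Denoising and for Finite Samples}

\subsection{Downstream Denoising}

For $\mS\in\gC$, consider the denoiser
\begin{equation}\label{eq:denoiser}
\hat\x(\y)=\y+\E_{\tilde q(\z|\y)}[\mS(\z)]\;\nabla\log q_Y(\y).
\end{equation}
With $\mS=\hat\mS$, it is determined by the marginals. We compare it with $\E[\x|\y]$, the best denoiser that unlimited paired data could provide.

\begin{theorem}\label{thm:denoise}
Let the noise be conditionally Gaussian, and let Assumption~\ref{ass:noise} hold with $b=4$. For every bounded Borel $h$ and every $\mS\in\gC$,
\begin{equation*}
\E\|\hat\x(\y)-\x\|^2-\E\big\|\E[\x|\y]-\x\big\|^2\le\kappa^2\sigma^2\big(24L_h+4\Delta(\mS)\big).
\end{equation*}
For the output of Algorithm~\ref{alg:main}, the right side is at most $C\kappa^4\sigma^2(d_\ell+\varepsilon)$ with an absolute constant $C$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:denoise}]
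We keep the notation of the proof of Theorem~\ref{thm:upper}. Differentiating the Gaussian mixture $q_Y$ under the integral gives $\nabla\log q_Y(\y)=-\E[\mS^*(\x)^{-1}\n|\y]$. With $\mB=(\mS^*(\x)-\mS(\z))\mS^*(\x)^{-1}$, it follows that
\begin{equation*}
\hat\x(\y)-\E[\x|\y]=\E\big[\E_{\tilde q(\z|\y)}\mB\n\,\big|\,\y\big].
\end{equation*}
The excess risk is the mean squared norm of this vector. By Jensen's inequality, it is at most
\begin{equation}\label{eq:excess}
16\kappa^2\sigma^2\,\E_{q_{X,Y}}\E_{\tilde q(\z|\y)}F,\qquad F=\n^\top\mQ'\n,\quad\mQ'=\frac{\mB^\top\mB}{16\kappa^2\sigma^2}.
\end{equation}
Here $\z$ depends on $\n$, and we remove this dependence by a change of measure. Since $W-V$ does not depend on $\z$, Jensen's inequality and \eqref{eq:tilt} give
\begin{equation*}
\E_{\tilde q(\z|\y)}F\le\log\E_{\tilde q(\z|\y)}\e^F=\log\E_{q(\z|\x)}\e^{F+V}-\log\E_{q(\z|\x)}\e^{V}.
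\end{equation*}
Moreover, $\E_\n\log\E_{q(\z|\x)}\e^V\ge\E_{q(\z|\x)}\E_\n V\ge0$. Therefore
\begin{equation}\label{eq:decouple}
\E\big[\E_{\tilde q(\z|\y)}F\,\big|\,\x\big]\le\log\E_{q(\z|\x)}\E_\n\e^{F+V}.
\end{equation}
From $\|\mB\|\le\kappa$ and $\|\mB\|_F\le\kappa s$ we get
\begin{equation*}
\sigma^2\|\mQ'\|\le\tfrac1{16},\qquad\sigma^2\|\mQ'\|_F\le\tfrac{s}{16},\qquad\Tr(\mQ'\mS^*(\x))\le\tfrac{s^2}{16}.
\end{equation*}
By \eqref{eq:uQ}, $\kappa^2\beta\le\frac1{72}$ and $\sigma^2\|\mQ+\mQ'\|\le\frac14$. Apply the Gaussian bound of Proposition~\ref{prop:mgf} to $\vu$ and $\mQ+\mQ'$. With \eqref{eq:V}, \eqref{eq:uQ}, \eqref{eq:D} and \eqref{eq:triangle}, it gives
\begin{equation*}
\log\E_\n\e^{F+V}\le\frac{\kappa^2\beta s^2}{4}+\frac{s^2}{16}+8\kappa\beta r^2+\kappa^4\beta^2r^2+\frac{s^2}{64}\le\frac{r^2+s^2}{8}\le\frac38r^2+\frac14\Delta_\x .
\end{equation*}
By \eqref{eq:local} with $t=\frac38$, the right side of \eqref{eq:decouple} is at most $\frac32\err(\x)+\frac14\Delta_\x$. Substituting into \eqref{eq:excess} proves the first claim, and \eqref{eq:cov} gives the second.
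\end{proof}

For comparison, the Bayes risk under white noise of level $\sigma$ is $\sigma^2d_\sigma$. In the power-law example, $d_\ell/d_\sigma\asymp\sigma^{2/\alpha}$ whenever $\sigma^2\ge K^{1-\alpha}$, so the excess is a small fraction of that risk when $\sigma$ is small. The theorem uses the exact score of $q_Y$. An error in the score changes \eqref{eq:denoiser} by at most $\sigma^2$ times its norm.

\subsection{Finite Samples}

Since $\Lg$ is a difference of two plain expectations, it can be estimated from two unrelated samples.

\begin{proposition}\label{prop:sample}
Let Assumption~\ref{ass:noise} hold with $\sigma\le1$, and let $\x$ and a fixed map $h$ take values in $[0,1]^K$. Let $\gF\subset\gC$ be finite and nonempty, and let $\delta\in(0,1)$. Let $\hat\mS$ minimize over $\gF$ the empirical version of $\Lg$, computed from $N\ge\log(4|\gF|/\delta)$ independent samples of each marginal. With probability at least $1-\delta$,
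\begin{equation*}
\KL(q_{X,Y}\|p_{X\to Y})\le\eta+36\,b\kappa^2L_h+\frac{\kappa^2}{2}\min_{\mS\in\gF}\Delta(\mS)+\frac{Cb\kappa K}{\sigma^2}\sqrt{\frac{\log(4|\gF|/\delta)}{N}},
\end{equation*}
where $C$ is an absolute constant.
\end{proposition}

Appendix~\ref{app:sample} contains the proof. For a family of networks, $\log|\gF|$ is at most the number of bits in their weights. The sampling error per pixel has no further dependence on $K$.

\section{Conclusion}

For unbiased noise, a paired variational loss that includes the inference invariance error can be computed exactly from the marginals. When the noise is conditionally Gaussian, its covariance is well conditioned and Lipschitz, and $\sigma$ is small compared with $\ell$, this loss recovers the joint distribution up to a multiple of $d_\ell$ for every image distribution of finite variance. For stationary Gaussian images and $\kappa\geq2$, no unpaired method does better up to constants. The error is certified by a representation loss that uses only clean images and synthetic Gaussian noise, which supports the first stage of LUD-MSR. The analysis does not cover biased degradations or a mismatched clean domain. Efficient sampling from the inference models \eqref{eq:inference} remains open.

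\appendix

\section{Proof of Proposition~\ref{prop:mgf}}\label{app:mgf}

\begin{proof}
In the Gaussian case, let $a_i$ be the eigenvalues of $\mS^*(\x)^{1/2}\mQ\mS^*(\x)^{1/2}$, and let $w_i$ be the coordinates of $\mS^*(\x)^{1/2}\vu$ in an orthonormal eigenbasis. Then $|a_i|\le\frac14$, $\sum_ia_i=\Tr(\mQ\mS^*(\x))$, $\sum_ia_i^2\le\sigma^4\|\mQ\|_F^2$ and $\sum_iw_i^2\le\sigma^2\|\vu\|^2$. The left side of \eqref{eq:mgf} equals
\begin{equation*}
\sum_i\Big[\frac{w_i^2}{2(1-2a_i)}-\frac12\log(1-2a_i)\Big]\le\sum_i\big(w_i^2+a_i+2a_i^2\big),
\end{equation*}
because $-\log(1-t)\le t+t^2$ for $|t|\le\frac12$.

In the second case, the Hanson--Wright inequality~\cite[Theorem~1.1]{rv}, converted to a bound on the moment generating function by~\cite[Theorem~2.3]{blm}, provides $C_m$ such that
\begin{equation*}
\log\E\exp\big(\bm\zeta^\top\mA\bm\zeta-\E\,\bm\zeta^\top\mA\bm\zeta\big)\le C_m\|\mA\|_F^2\qquad\text{whenever }\|\mA\|\le1/C_m .
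\end{equation*}
After enlarging $C_m$, we also have $\log\E\exp(\w^\top\bm\zeta)\le C_m\|\w\|^2$ for all $\w$. Take $\mA=2\mB(\x)^\top\mQ\mB(\x)$ and $\w=2\mB(\x)^\top\vu$. The Cauchy--Schwarz inequality gives \eqref{eq:mgf} with $b=\max\{4,2C_m\}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:prior}}\label{app:prior}

\begin{proof}
After one step, the chain stays in a closed ball containing the range of $h$. For $\z$ in this ball, the density of $\gN(\z,\ell^2\mI)$ is at least a fixed positive multiple of the density of $\gN(\mathbf 0,\frac12\ell^2\mI)$. Pushing forward by $h$ verifies Doeblin's condition. Hence there is a unique stationary law $\rho$, and it is supported in the ball.

Fix $\x$, and put $r=\|\x-\z\|/\ell$ and $g(\w)=2\|\x-h(\w)\|^2/\ell^2$. For equivalent probability measures $P$ and $P'$, Jensen's inequality gives $\log\E_P\e^{-g}\ge-\E_{P'}g-\KL(P'\|P)$. Take $P=\gN(\z,\ell^2\mI)$ and $P'=\gN(\x,\ell^2\mI)$, for which $\E_{P'}g=2\err(\x)$ and $\KL(P'\|P)=r^2/2$. By stationarity,
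\begin{equation*}
\int\e^{-2r^2}\rho(\df\z)=\int\E_{\vxi}\,\e^{-g(\z+\ell\vxi)}\rho(\df\z)\ge\e^{-2\err(\x)}\int\e^{-r^2/2}\rho(\df\z).
\end{equation*}
By \eqref{eq:M}, $r^2\le\frac12\|\x-\z\|^2_{\mM(\z)}\le2r^2$. Therefore
\begin{equation*}
\E_{q(\z|\x)}\e^{r^2/2}\le\frac{\int\e^{-r^2/2}\rho(\df\z)}{\int\e^{-2r^2}\rho(\df\z)}\le\e^{2\err(\x)} .
\end{equation*}
Both bounds in \eqref{eq:local} follow by Jensen's inequality, applied to the concave functions $u\mapsto u^{2t}$ and $u\mapsto\log u$.
\end{proof}

\section{Proof of Proposition~\ref{prop:bridge}}\label{app:bridge}

\begin{proof}
Let $\gamma$ be the standard Gaussian density on $\R^K$. Put $R=q_X\otimes\gamma$ and $c=-\E_{q_Y}\log\gamma(\y)<\infty$. Every $\mu\in\gM$ satisfies
\begin{equation*}
\KL(\mu\|R)=\KL(\mu\|q_X\otimes q_Y)+\KL(q_Y\|\gamma),
\end{equation*}
and $\KL(q_{X,Y}\|R)=\eta-H_0+c<\infty$. So $\KL(q_Y\|\gamma)$ is finite, and it is equivalent to minimize $\KL(\mu\|R)$ over $\gM$.

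The set $\gM$ is convex. It is closed in total variation, because the fixed marginals make $\y-\x$ uniformly integrable. For a set with these two properties that contains an element of finite divergence from $R$, Csisz\'ar's theorems~\cite[Theorems~2.1 and~2.2]{csiszar} give a unique minimizer $\mu^*$ and the inequality
\begin{equation*}
\KL(\mu\|\mu^*)\le\KL(\mu\|R)-\KL(\mu^*\|R)\qquad\text{for all }\mu\in\gM .
\end{equation*}
Fix a bounded $h$ and build $p_{X\to Y}$ from $\mS^*$. Theorem~\ref{thm:identity}, applied to $\mu^*$, gives
\begin{equation*}
\KL(\mu^*\|R)=\KL(\mu^*\|p_{X\to Y})+\E_{\mu^*}\log p(\y|\x)+c\ge c-\Lg(\mS^*).
\end{equation*}
Taking $\mu=q_{X,Y}$ and using \eqref{eq:sandwich}, we obtain $\KL(q_{X,Y}\|\mu^*)\le\eta+\Lg(\mS^*)-H_0\le\eta+36b\kappa^2L_h$. It remains to take the infimum over $h$.
\end{proof}

\section{Proof of Proposition~\ref{prop:sample}}\label{app:sample}

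\begin{proof}
Up to terms that do not depend on $\mS$, the loss $\Lg$ and its empirical version are the population and sample versions of $\E f_Y(\y)-\E f_X(\x)$, where
\begin{equation*}
f_X=\beta^{-1}\log Z_X,\qquad f_Y=\beta^{-1}\log Z_Y-\tfrac K2\log(2\pi\sigma^2).
\end{equation*}
The prior $\rho_h$ is supported in $[0,1]^K$, so $\|\x-\z\|^2\le K$ and $\|\y-\z\|^2\le2K+2\|\n\|^2$. Here $\n$ is the unobserved residual of the noisy sample. By \eqref{eq:class} and \eqref{eq:M},
\begin{equation*}
|f_X(\x)|\le\frac{\kappa K}{\sigma^2},\qquad|f_Y(\y)|\le\frac{2\kappa(K+\|\n\|^2)}{\sigma^2}+\frac K2\log\kappa .
\end{equation*}
Taking $\vu=\mathbf 0$ and $\mQ=\mI/(b\sigma^2)$ in \eqref{eq:mgf} gives $\E\exp(\|\n\|^2/(b\sigma^2))\le\e^{2K/b}$. By Jensen's inequality, $\E\exp(\|\n\|^2/(bK\sigma^2))\le\e^{2/b}\le2$. As $\sigma\le1$, both $f_X(\x)$ and $f_Y(\y)$ have sub-exponential norm at most an absolute multiple of $b\kappa K/\sigma^2$.

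Apply Bernstein's inequality~\cite[Corollary~2.8.3]{vershynin} and a union bound to the $2|\gF|$ sample means. With probability at least $1-\delta$, each of them is within
\begin{equation*}
t=C'b\kappa K\sigma^{-2}\sqrt{\log(4|\gF|/\delta)/N}
\end{equation*}
of its expectation, where $C'$ is absolute. On this event, $\Lg(\hat\mS)\le\min_\gF\Lg+4t$. The claim follows from \eqref{eq:klgeneral} and \eqref{eq:sandwich}.
\end{proof}

\end{document}
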